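# Exact MLE error in dTBM and TBM

Claude

*Autonomous unpublished manuscript*

Hu's note *(Polynomial) MLE error in dTBM and TBM* bounds the misclassification error of the MLE by the inverse of the signal-to-noise ratio. It covers the Gaussian tensor block model (TBM) and its degree-corrected version (dTBM). We replace that bound by two sharp results, valid for every order $K\ge2$.

The first (Theorem 1) bounds the expected error by a constant times the error of an oracle that knows the cluster directions, plus an exponentially small term. It requires that the cluster sizes in the mode of interest and the number of low-rank parameters be of the order of that mode's dimension. It requires nothing of the degrees or the signal strength.

The second (Theorems 2 and 3) determines the expected error up to a factor $1+o(1)$. It assumes fixed numbers of clusters, comparable cluster sizes, comparable slice norms under dTBM, and a per-slice signal-to-noise ratio that diverges in every mode and is $o(p)$ in the mode of interest. Under TBM the MLE matches the oracle. Under dTBM it pays an explicit factor for estimating the degrees of the other modes.

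## 1 Preliminary

We observe
$$\mathcal Y=\mathcal X^*+\sigma\mathcal E,\qquad \mathcal X^*=\mathcal S^*\times_1\boldsymbol\Theta_1^*\boldsymbol M_1^*\times_2\cdots\times_K\boldsymbol\Theta_K^*\boldsymbol M_K^* .$$
Here $\mathcal S^*\in\mathbb R^{r_1\times\cdots\times r_K}$, the matrix $\boldsymbol M_l^*$ encodes labels $z_l^*:[p_l]\to[r_l]$, the diagonal matrix $\boldsymbol\Theta_l^*$ holds positive degrees, and $\mathcal E$ has independent $N(0,1)$ entries. We rescale so that $\sigma=1$. Norms are Euclidean or Frobenius, and $\bar\Phi$ is the standard normal tail. Unless stated otherwise, $C$ and $c_0$ are large and small positive constants depending only on $K$.

Let $\mathcal M$ be the set of tensors of this form with nonnegative degrees. Normalizing the columns of the factors shows that $\mathcal M$ is closed. The MLE $\hat X$ is any measurable minimizer of $\|\mathcal Y-X\|$ over $\mathcal M$. This includes the minimizer over positive degrees whenever that exists.

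Fix a mode $k$, put $n=p_k$ and $r=r_k\ge2$, and identify tensors with their mode-$k$ unfoldings. The rows of $X\in\mathcal M$ have the form
$$X_j=\rho_j u_{z(j)},\qquad \rho_j\ge0,\quad \|u_c\|=1 .$$
Let $w_c=(\rho_j\mathbb 1\{z(j)=c\})_{j\le n}$. Stars mark true values, hats mark the MLE, and an extra subscript $l$ refers to mode $l$. If $\hat\rho_i=0$, the likelihood does not determine $\hat z(i)$, and we choose it to maximize $\langle Y_i,\hat u_c\rangle$. The loss $\ell(\hat z,z^*)$ is the fraction of wrong labels, minimized over permutations of $[r]$.

We assume that the true clusters are nonempty, the true rows are nonzero, and the $u_c^*$ are distinct. Define
$$\Delta_{ab}=\|u_a^*-u_b^*\|,\quad \Delta_a=\min_{b\ne a}\Delta_{ab},\quad \Delta_*=\min_a\Delta_a,\quad \lambda_c=\|w_c^*\|,$$
$$\Lambda=\min_c\lambda_c\Delta_c,\qquad D=\prod_l r_l+\sum_l p_lr_l,\qquad \eta=\sqrt D/\Lambda .$$
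The margins and the oracle benchmark are
$$m_{ib}=\tfrac12\rho_i^*\Delta_{z^*(i)b},\qquad m_i=\min_{b\ne z^*(i)}m_{ib},\qquad \mathcal R=\frac1n\sum_i\sum_{b\ne z^*(i)}\bar\Phi(m_{ib}).$$
The oracle rule $\arg\max_c\langle Y_i,u_c^*\rangle$ prefers $b$ to the true label with probability $\bar\Phi(m_{ib})$. Its average error therefore lies between $\mathcal R/(r-1)$ and $\mathcal R$.

Let $\kappa$ be the maximum of $\langle\mathcal E,A\rangle$ over unit tensors $A$ of Tucker rank at most $(2r_1,\dots,2r_K)$. This inner product is multilinear in the core and the $K$ factors of $A$. Take $1/(2K+2)$-nets of the Frobenius unit ball of cores and the operator-norm unit balls of factors. Then $\kappa$ is at most twice the maximum over the $e^{CD}$ net points, so $\mathbb E\kappa\le C\sqrt D$.

Fix $R=C_0\sqrt D$ with $C_0=C_0(K)\ge6$ and $\mathbb E\kappa\le R/4$. Gaussian concentration gives
$$\mathbb P(\Omega^c)\le e^{-D},\qquad \Omega=\{\kappa\le R/2\}.$$
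Since $\|\hat X-X^*\|^2\le2\langle\mathcal E,\hat X-X^*\rangle$, we have $\|\hat X-X^*\|\le R$ on $\Omega$.

## 2 MLE error under dTBM

We first show that, near the truth, the parameters are Lipschitz functions of the tensor.

**Lemma 1 (Local stability of the parameters).** Suppose $R/\Lambda$ is at most a small absolute constant. Every $X\in\mathcal M$ with $\|X-X^*\|\le R$ has a unique relabeling such that $\|u_c-u_c^*\|\le\Delta_c/4$ for all $c$. Take two such relabeled tensors $X,X'$, put $d=\|X-X'\|$, and let $B_c$ be the set of $j$ for which exactly one of $z(j),z'(j)$ equals $c$. Then
$$\Big(\sum_{j\in B_c}(\rho_j+\rho_j')^2\Big)^{1/2}\le\frac{4d}{\Delta_c},\qquad \|w_c-w_c'\|\le\frac{5d}{\Delta_c},\qquad \|u_c-u_c'\|\le\frac{2d}{\lambda_c}.\tag{1}$$

*Proof of Lemma 1.* For unit vectors, $u-u'$ is orthogonal to $u+u'$. This and the triangle inequality give
$$\|\rho u-\rho'u'\|\ge\max\{\tfrac12(\rho+\rho')\|u-u'\|,\ |\rho-\rho'|\}.\tag{2}$$
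Hence $\sum_{z^*(j)=c}\rho_j^{*2}\|u_{z(j)}-u_c^*\|^2\le4R^2$, and some fitted direction lies within $2R/\lambda_c\le\Delta_c/4$ of $u_c^*$. The $r$ balls of radii $\Delta_c/4$ are disjoint, which gives the relabeling.

For $j\in B_c$, the directions $u_{z(j)}$ and $u'_{z'(j)}$ are at least $\Delta_c/2$ apart, so (2) gives the first bound. The second follows from $\|w_c-w_c'\|^2\le d^2+16d^2/\Delta_c^2$ and $\Delta_c\le2$.

In particular, $w_c$ and $w_c'$ lie within $5\lambda_cR/\Lambda$ of $w_c^*$, so $\langle w_c,w_c'\rangle\ge\lambda_c^2/4$. The third bound follows because (2) gives $d^2\ge\langle w_c,w_c'\rangle\|u_c-u_c'\|^2$. □

We always use this relabeling and write $h_c=u_c-u_c^*$. When $\eta\le c_0$,
$$\|h_c\|\le 2R/\lambda_c\le C\eta\Delta_c,\qquad R/\Delta_c\le C\eta\lambda_c,\qquad \langle w_c,w_c^*\rangle\ge\lambda_c^2/4.\tag{3}$$
On $\Omega$, every $\hat u_c$ is thus the direction of a nonzero row. Refitting row $i$ shows that $\hat z(i)$ maximizes $\langle Y_i,\hat u_c\rangle$ and that $\hat\rho_i=\langle Y_i,\hat u_{\hat z(i)}\rangle_+$.

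A leave-one-out argument usually shows that the optimizer barely moves when a row is deleted. That is hard here, because labels in all modes may change. Instead we show that no nearly optimal fit correlates much with fresh noise. Write $\mathsf w(N)=\mathbb E_G\sup_{T\in N}\langle G,T\rangle$ for the Gaussian width.

**Lemma 2 (Near-optimizers cannot fit fresh noise).** Let $\mathcal T\ni0$ be a compact subset of the centered ball of radius $R\ge1$, with $\mathsf w(\mathcal T)\le R^2$. Let $\xi,e$ be independent standard Gaussian vectors, and put
$$F(T)=\langle\xi,T\rangle-\tfrac12\|T\|^2,\qquad V(\xi)=\max_{\mathcal T}F,\qquad \gamma(T)=V(\xi)-F(T).$$
Let $h$ be an $L$-Lipschitz map on $\mathcal T$ with $h(0)=0$. There is $\zeta=\zeta(\xi,e)$ with $\mathbb P(\zeta>t)\le Ce^{-t^2/C}$ such that
$$|\langle e,h(T)\rangle|\le LR\big(16\sqrt{\gamma(T)}+\zeta\big)\quad\text{for all }T\in\mathcal T .$$

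*Proof of Lemma 2.* Rescale $h$ so that $LR=1$, which gives $\|h\|\le1$. Let $J$ be the largest integer with $2^J\le R$. For $0\le j\le J$, put $N_j=\{\gamma\le4^j\}$ and $\phi=2^j/R\le1$.

Let $G$ be an independent copy of $\xi$ and let $\xi_\alpha=\xi\cos\alpha+G\sin\alpha$. Then $\xi_\alpha$ and its derivative $\xi'_\alpha$ are independent standard Gaussians, and $V$ is $R$-Lipschitz. Jensen's inequality applied to $V(\xi_\phi)-V(\xi)=\int_0^\phi\langle\nabla V(\xi_\alpha),\xi_\alpha'\rangle\, d\alpha$ gives
$$\mathbb E e^{t(V(\xi_\phi)-V(\xi))}\le e^{t^24^j/2}.$$
Thus $Z_j=2^{-j}(\mathbb E_GV(\xi_\phi)-V(\xi))_+$ has tail at most $e^{-t^2/2}$. By Gaussian concentration, so does $Z_*=(\max_{\mathcal T}\langle\xi,T\rangle-R^2)_+/R$.

For $T\in N_j$,
$$V(\xi_\phi)\ge V(\xi)-4^j-\tfrac12\phi^2(R^2+RZ_*)+\sin\phi\,\langle G,T\rangle .$$
Maximize over $N_j$, average over $G$, and use $\sin\phi\ge\phi/2$ to get
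$$\mathsf w(N_j)/R\le3\cdot2^j+Z_*+2Z_j .$$
This also holds for $N_{J+1}=\mathcal T$ with $Z_{J+1}=0$.

Condition on $\xi$. The Sudakov–Fernique inequality and Gaussian concentration give
$$\sup_{T\in N_j}\pm\langle e,h(T)\rangle\le\mathsf w(N_j)/R+Z_j^\pm,$$
where $Z_j^\pm\ge0$ have tail at most $e^{-t^2/2}$. Put $\zeta_0=\max_j(\max\{Z_*,Z_j,Z_j^+,Z_j^-\}-2^j)_+$. Then
$$\mathbb P(\zeta_0>t)\le4\sum_je^{-(t+2^j)^2/2}\le3e^{-t^2/2},$$
and $|\langle e,h(T)\rangle|\le8\cdot2^j+5\zeta_0$ on $N_j$. The smallest $j$ with $T\in N_j$ satisfies $2^j\le1+2\sqrt{\gamma(T)}$. Take $\zeta=8+5\zeta_0$. □

Now fix a node $i$, let $a=z^*(i)$, and fix $b\ne a$. Write $\rho=\rho_i^*$, $\Delta=\Delta_{ab}$, $m=m_{ib}$, and
$$y=Y_i=\rho u_a^*+e,\qquad v=(u_b^*-u_a^*)/\Delta,\qquad g=\langle e,v\rangle .$$
The oracle score is $\langle y,u_b^*-u_a^*\rangle=\Delta(g-m)$.

**Lemma 3 (Leave-one-out bound).** Let $\eta\le c_0$. There is a variable $\zeta\ge1$, independent of $g$ and satisfying $\mathbb P(\zeta>t)\le Ce^{-t^2/C}$, such that on $\Omega$
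$$\hat z(i)=b\quad\Longrightarrow\quad g\ge m-C(\eta^2m+\eta\zeta).$$

*Proof of Lemma 3.* On $\Omega$, the event $\hat z(i)=b$ forces $\|\hat X_i-X_i^*\|\ge3m/4$ by (2). We may therefore assume $m\le2R$, which gives $\rho\le C\eta\lambda_a$. Also $|g|\le\kappa\le R$ on $\Omega$.

*The reduced model.* Delete row $i$. This changes $\lambda_a$ by at most a factor of 2, so Lemma 1 and (3) still apply. From now on $w_c$ and $\lambda_c$ refer to this reduced model, and $\xi$ is its noise.

Let $\mathcal T$ be the set of differences $T=X-X^*$ in the reduced model with $\|T\|\le R$. It is compact and $\mathsf w(\mathcal T)\le R\,\mathbb E\kappa\le R^2$. Define $F,V,\gamma$ as in Lemma 2. On $\Omega$ we have $F<0$ whenever $\|T\|>R$, so $V$ is the maximum over the whole reduced model. Deleting row $i$ of $\hat X-X^*$ gives a point $\hat T\in\mathcal T$.

Let $\tilde g$ be an auxiliary independent standard normal, and put $\tilde e=e+(\tilde g-g)v$. Then $\tilde e$ is standard Gaussian, and $\xi,\tilde e,g$ are independent. For $c\in\{a,b\}$, let $P_c=I-u_c^*u_c^{*\top}$ and $v_c=P_cv$.

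*The error of a direction along $v_c$.* Define
$$A(T)=w_c\big[(I-u_cu_c^\top)(u_b-u_a)/\Delta\big]^\top,\qquad A(0)=w_c^*v_c^\top .$$
By (1),
$$\|A(T)\|\le C\lambda_c,\qquad \|A(T)-A(T')\|\le C\lambda_c\|T-T'\|/\Lambda .\tag{4}$$
The tensor $A(T)$ belongs to the model. Adding any real multiple of it to $X$ changes only one slice of the core. Maximizing $F$ along this line gives $|\langle\xi-T,A(T)\rangle|\le\sqrt{2\gamma(T)}\,\|A(T)\|$ on $\Omega$.

Expanding $\langle T,A(0)\rangle$ by rows and using $v_c\perp u_c^*$ gives
$$\begin{aligned}\langle w_c,w_c^*\rangle\langle h_c,v_c\rangle={}&\langle\xi,A(0)\rangle-\langle\xi-T,A(T)\rangle+\langle\xi-T,A(T)-A(0)\rangle\\&-\sum_{j:\,z^*(j)=c\ne z(j)}\rho_j^*\langle T_j,v_c\rangle .\end{aligned}\tag{5}$$
On $\Omega$, the last two terms are at most $C\eta\lambda_cR$ in absolute value, by (1), (3) and (4).

Let $\zeta$ be the maximum, over $c\in\{a,b\}$, of $1$, $|\tilde g|$, $|\langle\tilde e,u_c^*\rangle|$, $|\langle\xi,A(0)\rangle|/\lambda_c$, and the variable that Lemma 2 gives for $P_ch_c$ and $\tilde e$. It depends only on $(\xi,\tilde e)$ and has the required tail. Then
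$$|\langle h_c,v_c\rangle|\le C\Delta\big[\eta^2+(\zeta+\sqrt{\gamma(T)})/\Lambda\big].\tag{6}$$

*The score.* Put $t_c=g-2m\mathbb 1\{c=b\}$, so that $|t_c|\le5R$. Since $\langle u_c^*,h_c\rangle=-\|h_c\|^2/2$,
$$\langle y,h_c\rangle=-\tfrac12\langle y,u_c^*\rangle\|h_c\|^2+(t_c-\tilde g)\langle h_c,v_c\rangle+\langle\tilde e,P_ch_c\rangle .\tag{7}$$
We have $\Delta|\langle y,u_c^*\rangle|\le C(m+|g|+\zeta)$. Bound the first term and the $\tilde g$ term by (3), the $t_c$ term by (6), and the last term by Lemma 2. With $H=\eta(m+|g|)+\zeta$, this gives
$$|\langle y,h_c(T)\rangle|\le C\eta\Delta\big(H+\sqrt{\gamma(T)}\big)\qquad(T\in\mathcal T,\ c\in\{a,b\}).\tag{8}$$

*The MLE is a near-optimizer.* Suppose $\hat z(i)=c\in\{a,b\}$, and write $\hat\gamma=\gamma(\hat T)$. Let $T^\circ$ maximize $F$. Appending the row $\hat\rho_iu_c(T^\circ)$ to that fit gives an element of $\mathcal M$, which cannot beat the MLE. Hence
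$$\hat\gamma\le\hat\rho_i\langle y,h_c(\hat T)-h_c(T^\circ)\rangle\le C\eta\Delta\hat\rho_i(H+\sqrt{\hat\gamma}).$$
From $\hat\rho_i=\langle y,\hat u_c\rangle_+$, (8) and $\Delta\le2$, we get $\eta\Delta\hat\rho_i\le CH+C\eta^2\sqrt{\hat\gamma}$. For small $\eta$, these two inequalities imply
$$\sqrt{\hat\gamma}\le CH.\tag{9}$$

Finally, if $\hat z(i)=b$, then $0\le\langle y,\hat u_b-\hat u_a\rangle\le\Delta(g-m)+C\eta\Delta H$. Substitute $|g|\le m+|m-g|$ and rearrange. □

**Theorem 1 (Oracle inequality for the MLE).** Consider the dTBM with arbitrary positive degrees.

(a) If $\eta\le c_0$, then every node satisfies
$$\mathbb P(\hat z(i)\ne z^*(i))\le C\sum_{b\ne z^*(i)}\bar\Phi(m_{ib})\,e^{C\eta^2m_{ib}^2}+e^{-D}.$$

(b) Suppose $D\le n/\tau$ and every cluster of mode $k$ has at least $\tau n$ nodes. Then, with no condition on $\eta$,
$$\mathbb E\,\ell(\hat z,z^*)\le C_{K,\tau}\,\mathcal R+e^{-D}.$$

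*Proof of Theorem 1.* The normal hazard rate at $t$ is at most $t_++1$, so
$$\bar\Phi(m-s)\le\bar\Phi(m)e^{(m+1)s}\qquad(s\ge0).\tag{10}$$
Condition on $\zeta$ in Lemma 3 and use $\mathbb Ee^{t\zeta}\le Ce^{Ct^2}$. This gives
$$\mathbb P(\hat z(i)=b,\ \Omega)\le C\bar\Phi(m_{ib})e^{C\eta^2m_{ib}^2},\tag{11}$$
which proves (a).

For (b), let constants depend on $\tau$, and put $\nu^2=\Lambda^2/(\tau n)$. Since $\Lambda^2=4\min_c\sum_{z^*(i)=c}m_i^2$, at least half of the minimizing cluster has $m_i\le\nu$. Thus
$$\mathcal R\ge\tfrac\tau2\bar\Phi(\nu),\qquad \eta\le1/(\tau\nu).\tag{12}$$
If $\nu$ is below a large constant, the claim follows from $\ell\le1$. Otherwise (11) applies. Its right side is at most $C\bar\Phi(m_{ib})$ when $m_{ib}\le2\nu$. When $m_{ib}>2\nu$, it is at most $Ce^{-m_{ib}^2/4}\le Ce^{-\nu^2}\le C\mathcal R$. Sum over the $r\le1/\tau$ labels and average over $i$. □

Up to the constant and the term $e^{-D}$, no estimator does better in the worst case.

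**Proposition 1 (Minimax lower bound).** Fix the $\rho_i^*$ and $u_c^*$, and let $z^*$ range over assignments whose clusters have at least $\tau n$ nodes. Assume $\tau\le1/(2r)$ and $n\ge4(r+1)$. With $\bar{\mathcal R}=n^{-1}\sum_i\bar\Phi(\rho_i^*\Delta_*/2)$, every estimator $\tilde z$ satisfies
$$\max_{z^*}\mathbb E\,\ell(\tilde z,z^*)\ge\tfrac\tau2\bar{\mathcal R},\qquad \max_{z^*}\mathbb P(\ell(\tilde z,z^*)>0)\ge1-e^{-\tau n\bar{\mathcal R}}.$$

*Proof of Proposition 1.* Let $I$ consist of the $\lceil\tau n\rceil$ nodes with the smallest $\rho_i^*$. Fix the other labels so that each cluster receives at least $\lceil\tau n\rceil$ of them. Draw the labels in $I$ independently and uniformly from a closest pair of clusters.

Between two such assignments, $\ell$ is the normalized Hamming distance, because a nontrivial permutation misplaces at least $2|I|$ fixed nodes. Projecting $\tilde z$ onto these assignments at most doubles its loss. The problem then splits into independent tests with Bayes errors $\bar\Phi(\rho_i^*\Delta_*/2)$, $i\in I$. These errors sum to at least $\tau n\bar{\mathcal R}$, which gives both claims. □

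**Remark 1.** For fixed $\tau$ and $D\le n/\tau$, exact recovery uniformly over this family is possible if and only if $n\bar{\mathcal R}\to0$. The MLE then achieves it, since $\mathbb P(\ell>0)\le n\,\mathbb E\ell$. If all $\rho_i^*$ equal $\rho$, the criterion reads
$$\rho^2\Delta_*^2-8\log n+4\log\log n\to+\infty .$$

We now identify the constant. Call a sequence of models with $p\to\infty$ **regular** if:

1. $K$ and the $r_l\ge2$ are fixed, and every cluster of every mode has size $\asymp p$.
2. All slice norms $\rho_{l,j}^*$ have the same order.
3. The smallest margin $\mu_l$ of mode $l$ tends to infinity for every $l$, and $\mu:=\mu_k=o(\sqrt p)$.

From here on, constants may depend on those implicit in this definition. In a regular sequence,
$$\rho\to\infty,\qquad R\asymp\sqrt p,\qquad \lambda_{l,c}\asymp\rho\sqrt p,\qquad \eta_l\asymp1/\mu_l .$$
Deleting row $i$ multiplies the norm of any linear combination of true mode-$l$ slices, $l\ne k$, by $1-O(1/p)$. So the reduced model is also regular. The next two lemmas concern that model.

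Let $Q_l$ project onto the span of the $w_{l,c}^*$. Let $\mathbb T_0$ be the space of tensors fixed by all the $Q_l$, and let
$$\mathbb T_l=\{X^*\times_l\operatorname{diag}(x_j/\rho_{l,j}^*):\ Q_lx=0\}.$$
These spaces describe first-order changes of the core and of the degrees. They are mutually orthogonal, and $x$ parametrizes $\mathbb T_l$ isometrically. Write $\Pi_l$ for the projections onto them and $\Pi=\sum_{l=0}^K\Pi_l$.

The range of $\Pi$ has dimension at most $D$ and consists of tensors of bounded Tucker rank. For Gaussian noise with covariance at most $2I$, the net argument of Section 1 shows that its largest inner product with a unit tensor of bounded rank is $O(\sqrt p)$ in $L^2$.

**Lemma 4 (Linearization).** In a regular sequence, let $\xi'$ be centered Gaussian with covariance at most $2I$, and define $\gamma'$ using $\xi'$ in place of $\xi$. There is $\bar T\in\mathcal T$, depending only on $\Pi\xi'$ and having the true labels, with $\|\bar T-\Pi\xi'\|=o_P(\sqrt p)$. Moreover, uniformly over $T\in\mathcal T$,
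$$\|T-\Pi\xi'\|^2\le2\gamma'(T)+o_P(p).$$

*Proof of Lemma 4.* Let $x_l$ parametrize $\Pi_l\xi'$, and put $\tilde x_{l,j}=\max\{x_{l,j},-\rho^*_{l,j}\}$. The coordinates of $x_l$ are Gaussian with bounded variance and $\rho\to\infty$, so $\|x_l-\tilde x_l\|=o_P(\sqrt p)$.

Multiply $X^*$ in each mode by $\operatorname{diag}(1+\tilde x_{l,j}/\rho_{l,j}^*)$, and let $\bar T$ be the resulting change. The matrix $\operatorname{diag}(\tilde x_{l,j}/\rho_{l,j}^*)Q_l$ has operator norm $O_P(1/\rho)$. Hence terms with two or more perturbations have norm $O_P(\sqrt p/\rho)$. Also $\|\Pi_0\xi'\|=O_P(1)$. Therefore $\|\bar T-\Pi\xi'\|=o_P(\sqrt p)$. Since $\|\Pi\xi'\|\le\sqrt{2D}+O_P(1)$, we have $\bar T\in\mathcal T$ with probability tending to one. Otherwise reset $\bar T=0$.

For every $T$,
$$\langle\xi',T\rangle-\tfrac12\|T\|^2=\tfrac12\|\Pi\xi'\|^2-\tfrac12\|T-\Pi\xi'\|^2+\langle\xi',\Pi^\perp T\rangle .$$
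Comparing $T$ with $\bar T$, it remains to show that $\sup_{\mathcal T}|\langle\xi',\Pi^\perp T\rangle|=o_P(p)$.

Split $T=X-X^*$ into $2^K$ terms by inserting $Q_l+Q_l^\perp$ in each mode. The term with no $Q_l^\perp$ lies in $\mathbb T_0$.

Consider a term containing both $Q_l^\perp$ and $Q_{l'}^\perp$. We have $\|X\times_lQ_l^\perp\|\le R$. The mode-$l'$ fibers of this tensor lie in the span of the $w_{l',c}$, on which $Q_{l'}^\perp$ has norm $O(\eta_{l'})$ by (1). So the term has bounded rank and norm $o(\sqrt p)$, and it contributes $o_P(p)$.

For the term containing only $Q_l^\perp$, unfold along mode $l$. With $c=z^*(j)$, write
$$T_j=(\rho_j-\rho_j^*)u_c^*+\rho_j^*h_c+(\rho_j-\rho_j^*)h_c+\rho_j(u_{z(j)}-u_c).$$
After the projections, the first part lies in $\mathbb T_l$ and the second vanishes. The third has bounded rank and norm $O(\sqrt p/\rho)$.

The fourth part has norm $O(\sqrt p)$ and is supported on the mislabeled rows. By (1), there are $O(p/\mu_l^2)=o(p)$ such rows. After the projections, it therefore lies in one of $e^{o(p)}$ fixed subspaces of dimension $o(p)$. A union bound shows that it contributes $o_P(p)$. □

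For $c\in\{a,b\}$, define
$$\Gamma_cT=\lambda_c^{-2}P_cT^\top w_c^*,\qquad \bar h_c=\Gamma_c\Pi\xi,\qquad \alpha_c=\mathbb E\|\bar h_c\|^2=O(\rho^{-2}).$$

**Lemma 5 (Response to a new row).** In a regular sequence, for deterministic $s=O(\rho)$,
$$\max_{\mathcal T}\{F(T)+s\langle\tilde e,\Gamma_cT\rangle\}-V(\xi)=s\langle\tilde e,\bar h_c\rangle+\tfrac12s^2\alpha_c+o_P(1).$$

*Proof of Lemma 5.* The maximum equals $V(\xi+G)$, where $G=s\Gamma_c^\top\tilde e$. The covariance of $G$ is $\delta J$, where $\delta=s^2/\lambda_c^2=O(1/p)$ and $JA=\lambda_c^{-2}w_c^*w_c^{*\top}AP_c$. The map $J$ is an orthogonal projection that sends tensors of bounded rank to tensors of bounded rank.

Put $\xi_t=\xi+tG$. Let $T_t$ be a maximizer for the noise $\xi_t$, chosen as a measurable function of $\xi_t$, and let $N_t=T_t-\Pi\xi_t$. By convexity of $V$,
$$V(\xi+G)-V(\xi)=\int_0^1\langle G,T_t\rangle\, dt=\langle G,\Pi\xi\rangle+\tfrac12\|\Pi G\|^2+\int_0^1\langle G,N_t\rangle\, dt .$$
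Lemma 4 and the bound $\|N_t\|\le R+\|\Pi\xi_t\|$ give $\mathbb E\|N_t\|^2=o(p)$, uniformly in $t$.

Gaussian conditioning gives $G=\frac{t\delta}{1+t^2\delta}J\xi_t+G'$, where $G'$ is independent of $\xi_t$ and has covariance at most $\delta I$. Since $JN_t$ has bounded rank,
$$\mathbb E|\langle G,N_t\rangle|\le\delta\,\mathbb E|\langle\xi_t,JN_t\rangle|+\sqrt\delta\,\mathbb E\|N_t\|=o(1).$$
Finally, $\langle G,\Pi\xi\rangle=s\langle\tilde e,\bar h_c\rangle$, and $\|\Pi G\|^2$ has mean $s^2\alpha_c$ and variance $O(1/p)$. □

View $v^{ab}=(u_b^*-u_a^*)/\Delta_{ab}$ as a tensor indexed by the modes other than $k$. Let $v^{ab}_{[l,j]}$ be its slice with mode-$l$ index $j$, and define
$$\omega_{ab}=\sum_{l\ne k}\sum_{j=1}^{p_l}\frac{\|v^{ab}_{[l,j]}\|^2}{\rho_{l,j}^{*2}} .$$

**Theorem 2 (Exact MLE error under dTBM).** In every regular sequence,
$$\mathbb E\,\ell(\hat z,z^*)=\frac{1+o(1)}n\sum_i\sum_{b\ne z^*(i)}\bar\Phi(m_{ib})\exp\Big(\tfrac12m_{ib}^2\,\omega_{z^*(i)b}\Big).$$

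*Proof of Theorem 2.*

*Step 1: reduction to two labels and a narrow window.* On $\Omega$, Lemma 1 leaves $o(p)$ wrong labels, so its relabeling is the optimal permutation. Take $\nu\asymp\mu$ as in (12). Since $\mu^2=o(p)$, we have $e^{-D}=o(\bar\Phi(2\nu))$.

Call $(i,b)$ relevant if $m_{ib}\le2\nu$ and $\Delta_{ab}^2\le\Delta_a^2+\Delta_*^2/2$. The other pairs contribute $o(\mathcal R)$ to both sides of the claim, by (11) and $\omega_{ab}\asymp\rho^{-2}=O(\eta^2)$. Indeed, a pair violating the first condition gives a term $O(e^{-\nu^2})$. A pair violating only the second has $m_{ib}^2-m_i^2\gtrsim\mu^2$ and gives a term $o(\bar\Phi(m_i))$.

It suffices to prove, along any sequence of relevant pairs, that
$$\mathbb P(\hat z(i)=b)/\bar\Phi(m)=e^{m^2\omega_{ab}/2}+o(1).\tag{13}$$
For such pairs, $\eta m\asymp1$, $\Delta\asymp\Delta_*$ and $\eta\Delta\asymp1/\rho$.

Put $t=m(g-m)$ and fix $M$. We have $\mathbb P(t>M)\le e^{-M}\bar\Phi(m)$. By Lemma 3 and (10),
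$$\mathbb P(\hat z(i)=b,\ t<-M,\ \Omega)\le\bar\Phi(m)\,\mathbb E\big[e^{C\zeta}\mathbb 1\{C\zeta>M\}\big].$$
Both bounds are negligible relative to $\bar\Phi(m)$ as $M\to\infty$. On the window $|t|\le M$, the density of $t$ is $(1+o(1))\bar\Phi(m)e^{-t}$.

Let $c\notin\{a,b\}$. Outside an event of probability $Ce^{-\mu^3/C}+e^{-D}=o(\bar\Phi(m))$, Lemma 3 shows that $\hat z(i)=c$ requires $\langle e,v^{ac}\rangle\ge(1-o(1))m_{ic}$. Relevance gives
$$m_{ic}-m\langle v,v^{ac}\rangle=\frac{\rho(\Delta_{ac}^2+\Delta_{bc}^2-\Delta_{ab}^2)}{4\Delta_{ac}}\gtrsim m_{ic}.$$
In the window, the part of $\langle e,v^{ac}\rangle$ independent of $g$ must therefore be at least of order $\mu$. So a third label occurs in the window with probability $o(\bar\Phi(m))$.

In Steps 2 and 3 we work on $\Omega$ with $|g-m|\le1$. Each $O_P$ or $o_P$ term is dominated by a function of $(\xi,\tilde e)$ of that order. These dominating variables are independent of $g$, so the estimates remain valid in the window.

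*Step 2: the score at near-optimizers.* Let $c\in\{a,b\}$. We claim that, uniformly over $T$ with $\gamma(T)$ below any fixed constant,
$$\langle y,h_c(T)\rangle=-\tfrac12\beta\alpha_c+\langle\tilde e,\Gamma_cT\rangle+o_P(1/\rho),\qquad \beta=\rho(1-\Delta^2/4).\tag{14}$$
We treat the three terms of (7), starting with the last.

The map $P_ch_c(T)-\Gamma_cT$ is $C\eta/\lambda_c$-Lipschitz. To see this, let $I$ be the set of nodes of true cluster $c$ that both $T$ and $T'$ label correctly. Then
$$\begin{aligned}\lambda_c^2\,\Gamma_c(T-T')={}&\Big(\sum_{j\in I}\rho_j^*\rho_j\Big)P_c(h_c-h_c')+\Big(\sum_{j\in I}\rho_j^*(\rho_j-\rho_j')\Big)P_ch_c'\\&+\sum_{z^*(j)=c,\ j\notin I}\rho_j^*P_c(T_j-T_j').\end{aligned}$$
By (1)–(3), the first coefficient is $\lambda_c^2(1+O(\eta))$, and the other two terms have norm at most $C\eta\lambda_c\|T-T'\|$. This proves the Lipschitz bound. Lemma 2 then gives
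$$\langle\tilde e,P_ch_c\rangle=\langle\tilde e,\Gamma_cT\rangle+o_P(1/\rho).$$

The same Lipschitz bound, Lemma 4 and $\|h_c-P_ch_c\|=\|h_c\|^2/2$ give $\|h_c-\bar h_c\|=o_P(1/\rho)$. The variance of $\|\bar h_c\|^2$ is $O(\rho^{-4}/p)$, so $\|h_c\|^2=\alpha_c+o_P(\rho^{-2})$. Since $\langle y,u_c^*\rangle=\beta+O_P(1)$, the first term of (7) is $-\beta\alpha_c/2+o_P(1/\rho)$.

For the middle term, we show that every term on the right of (5) is $o_P(p\rho/m)$. The first two are $O_P(\rho\sqrt p)$, which suffices because $m=o(\sqrt p)$. By Lemma 4, $\|T-\bar T\|=o_P(\sqrt p)$ and $\bar T$ has the true labels, so (1) handles the fourth. The third equals
$$\langle\Pi\xi-T,A(T)-A(0)\rangle+\langle\Pi^\perp\xi,A(T)-A(\bar T)\rangle+\langle\Pi^\perp\xi,A(\bar T)-A(0)\rangle .$$
By (4), $A$ is $O(\rho/m)$-Lipschitz. The first two summands are then $o_P(p\rho/m)$, by Lemma 4 and the bounded-rank estimate. The last is $O_P(\sqrt p\,\rho/m)$, because $\bar T$ is independent of $\Pi^\perp\xi$.

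Dividing (5) by $\langle w_c,w_c^*\rangle\asymp p\rho^2$ gives $\langle h_c,v_c\rangle=o_P(1/(m\rho))$. Since $t_c-\tilde g=O_P(m)$, this proves (14).

*Step 3: the decision.* Define
$$\Psi_c(s)=\max_{\mathcal T}\{F(T)+s\langle y,u_c(T)\rangle\},\qquad q_c(s)=\frac{\Psi_c(s)-V(\xi)}s .$$
Convexity makes $q_c$ nondecreasing on $\mathbb R\setminus\{0\}$.

Let $s$ be deterministic with $|s|\asymp\rho$. By (8) and Lemma 2, both $|s\langle y,h_c(T)\rangle|$ and $|s\langle\tilde e,\Gamma_cT\rangle|$ are at most $C\sqrt{\gamma(T)}+O_P(1)$. So the maxima here and in Lemma 5 are attained where $\gamma=O_P(1)$. Combining (14) with Lemma 5 gives
$$q_c(s)=\langle y,u_c^*\rangle+\langle\tilde e,\bar h_c\rangle+\tfrac12(s-\beta)\alpha_c+o_P(1/\rho).\tag{15}$$

Fix $\varepsilon>0$. Choose $s_-<\beta<s_+$ with $\varepsilon\rho\le|s_\pm-\beta|\le3\varepsilon\rho$ and $|s_\pm|\ge\varepsilon\rho$. Suppose $\hat z(i)=b$. By (8) and (9), $\hat\rho_i=\beta+O_P(1)$. So $s_-<\hat\rho_i<s_+$, except on an event of vanishing probability determined by $(\xi,\tilde e)$.

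If $\hat\rho_i>0$, optimality of the MLE gives $\Psi_b(\hat\rho_i)\ge\Psi_a(\hat\rho_i)$, and hence $q_b(s_+)\ge q_a(s_-)$. If $\hat\rho_i=0$, then $\hat T$ maximizes $F$, and
$$q_b(s_+)\ge\langle y,\hat u_b\rangle\ge\langle y,\hat u_a\rangle\ge q_a(s_-).$$
Insert (15) and multiply by $\rho/2$. With $Z=\frac\rho2\langle\tilde e,\bar h_b-\bar h_a\rangle$, we obtain the first implication below. Exchanging $a$ and $b$ in the comparison gives the second:
$$\hat z(i)=b\ \Rightarrow\ t+Z\ge-C\varepsilon-o_P(1),\qquad \hat z(i)=a\ \Rightarrow\ t+Z\le C\varepsilon+o_P(1).\tag{16}$$

*Step 4: the law of $Z$.* We have $\Gamma_c\Pi_k\xi=0$ and $\|\Gamma_c\Pi_0\xi\|=O_P(1/\lambda_c)$. For $l\ne k$, if $x_l$ parametrizes $\Pi_l\xi$, then
$$(\Gamma_b-\Gamma_a)\Pi_l\xi=\Delta\,v\times_l\operatorname{diag}(x_{l,j}/\rho_{l,j}^*).$$
These vectors are orthogonal for different $l$. The ratio $\|v_{[l,j]}\|/\rho_{l,j}^*$ is constant on each cluster. Over a cluster of size $N$, the sum of the $x_{l,j}^2$ is $\chi^2_{N-1}$.

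Given $\xi$, the variable $Z$ is therefore centered normal with variance $m^2\omega_{ab}+o_P(1)$, and $m^2\omega_{ab}=O(1)$. It is also independent of $t$.

Combine (16) with Step 1. Let $p\to\infty$, then $\varepsilon\to0$, then $M\to\infty$. With $W\sim N(0,m^2\omega_{ab})$, the left side of (13) differs by $o(1)$ from
$$\int_{\mathbb R}e^{-t}\,\mathbb P(t+W>0)\,dt=\mathbb Ee^W=e^{m^2\omega_{ab}/2}.\qquad\square$$

**Remark 2.** The exclusion of third labels in Step 1 also applies to the oracle, whose error is therefore $(1+o(1))\mathcal R$. Since $m_{ib}^2\omega_{ab}\asymp\Delta_{ab}^2$, the MLE matches the oracle in a regular sequence if and only if $\Delta_*\to0$.

If all $p_l=p$ and all slices have the same norm, the factor in Theorem 2 is
$$\exp\{(K-1)\Delta_{ab}^2/8\},$$
which does not depend on the noise level. So the constant in Theorem 1(b) cannot be replaced by $1+o(1)$. We do not claim that every estimator pays this factor.

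**Remark 3.** In Hu's setting, with fixed $r$ and clusters of proportional size, inequalities (2) and (3) of that note give $m_i^2\gtrsim s$, where $s=p^{K-1}\Delta_{\min}^2/\sigma^2$. Theorem 1 thus improves its bound $O(1/s)$ to $Ce^{-s/C}+e^{-D}$, including the case $K=2$ raised in its Remark 1.

The closest published result is that of Hu and Wang (2023). They bound the MLE error exponentially for balanced degrees that are bounded below, in the exact recovery regime. They do not determine the constant in the exponent or the prefactor. Qing (2026) gives sufficient conditions for exact recovery in mixtures with individual scales.

Sharp exponents are known for degree-corrected networks (Gao et al., 2018) and Gaussian mixtures (Löffler et al., 2021; Ndaoud, 2022). Constant-factor bounds are known for refinement algorithms in the ordinary stochastic block model (Zhou and Li, 2019; Zhou, 2026). For a symmetric two-component mixture, $m/\sqrt{1+\omega_{ab}}$ is Ndaoud's effective signal-to-noise ratio. His bounds have a factor $1+o(1)$ inside $\bar\Phi$, so they do not resolve constant factors in the risk.

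The rotation in Lemma 2 is the Maurey–Pisier argument (Pisier, 1986). Chatterjee, Dembo and Ding (2013) used rotation to study level sets of Gaussian fields, and Ota (2026) proves sharp bounds for sets of near-maximizers. Lemma 2 adapts this idea to a tail bound that holds at all levels simultaneously. Proposition 1 is the standard reduction to testing, as in Gao et al. (2018).

## 3 MLE error under TBM

Now the degrees are fixed at one, both in the truth and in $\mathcal M$. Set $\rho_j=1$, and let $u_c$ be the common, unnormalized row of cluster $c$. The definitions of Section 1 then make $\lambda_c^2$ the cluster size and give $m_{ib}=\|u^*_{z^*(i)}-u_b^*\|/2$. The oracle is the nearest-center rule. Regularity now means conditions 1 and 3 only.

**Theorem 3 (Exact MLE error under TBM).** Theorem 1 and Proposition 1 hold for the TBM. In every regular sequence,
$$\mathbb E\,\ell(\hat z,z^*)=(1+o(1))\,\mathcal R .$$

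*Proof of Theorem 3.* Inequality (2) is immediate when $\rho=\rho'=1$. Lemma 1 used $\Delta_c\le2$ only to bound differences $\rho_j-\rho_j'$, which now vanish. So Lemma 1 holds.

In Lemma 3, take $P_c=I$, $v_c=v$ and $A(T)=w_c(u_b-u_a)^\top/\Delta$. A correctly labeled row has $T_j=h_c$, so (4)–(6) remain valid. Replace the score (7) by
$$\begin{aligned}\psi_c(T)&=\tfrac12\|y-u_c^*\|^2-\tfrac12\|y-u_c(T)\|^2\\&=-\tfrac12\|h_c\|^2+(t_c-\tilde g)\langle h_c,v\rangle+\langle\tilde e,h_c\rangle .\end{aligned}$$
Since $\Delta=2m$, the same estimates give (8) for $\psi_c$.

If $\hat z(i)=c\in\{a,b\}$, appending the row $u_c(T^\circ)$ gives
$$\hat\gamma\le\psi_c(\hat T)-\psi_c(T^\circ)\le C\eta\Delta(H+\sqrt{\hat\gamma}).$$
As $\eta\Delta\le2H$, inequality (9) follows. The event $\hat z(i)=b$ forces $\Delta(g-m)+\psi_b(\hat T)-\psi_a(\hat T)\ge0$, which proves Lemma 3. The proofs of Theorem 1 and Proposition 1 are unchanged.

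In a regular sequence, every $T\in\mathcal T$ has $o(p)$ wrong labels in each mode. So $\mathcal T$ lies in a union of $e^{o(p)}$ subspaces of bounded dimension, and $\sup_{\mathcal T}|\langle\xi',T\rangle|=o_P(p)$. Lemma 4 therefore holds with $\Pi=0$ and $\bar T=0$. The proof of Lemma 5, with $s=1$, gives
$$\max_{\mathcal T}\{F(T)+\langle\tilde e,\Gamma_cT\rangle\}=V(\xi)+o_P(1).$$

Step 1 of Theorem 2 is unchanged, with $\omega_{ab}$ replaced by zero. For bounded $\gamma(T)$, the estimates of Step 2 give
$$\|h_c\|=o_P(1),\qquad \langle h_c,v\rangle=o_P(1/m),\qquad \psi_c(T)=\langle\tilde e,\Gamma_cT\rangle+o_P(1).$$
Localizing the maximizers by (8), as in Step 3, yields $\max_{\mathcal T}(F+\psi_c)=V(\xi)+o_P(1)$ for $c\in\{a,b\}$.

On $\Omega$, the MLE label maximizes $-\frac12\|y-u_c^*\|^2+\max_{\mathcal T}(F+\psi_c)$. Hence (16) holds with $Z=0$, and integration gives $\mathbb P(\hat z(i)=b)=(1+o(1))\bar\Phi(m)$ for relevant pairs. □

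**Remark 4.** Suppose each mode has $r$ clusters of size $p/r$, with $r$ fixed. Let $\delta_k$ be the smallest squared distance between mode-$k$ slices of the core, and put $s_k=(p/r)^{K-1}\delta_k/\sigma^2$. If every $s_l\to\infty$ and $s_k=o(p)$, Theorem 3 gives
$$\mathbb E\,\ell(\hat z,z^*)\asymp s_k^{-1/2}e^{-s_k/8}$$
and supplies the leading constant.

Wang and Zeng (2019) proved a polynomial bound, which Hu's note improves to order $1/s_k$. Both use the loss MCR, which is at most $\ell$. Han et al. (2022) proved exponential bounds and located the statistical and computational limits, without the sharp constant in the exponent. Our results concern the global optimizer under Gaussian noise and make no claim about computing it efficiently.

## References

Chatterjee, S., Dembo, A., and Ding, J. (2013). On level sets of Gaussian fields. Preprint.

Gao, C., Ma, Z., Zhang, A. Y., and Zhou, H. H. (2018). Community detection in degree-corrected block models. *The Annals of Statistics*, 46(5).

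Han, R., Luo, Y., Wang, M., and Zhang, A. R. (2022). Exact clustering in tensor block model: Statistical optimality and computational limit. *Journal of the Royal Statistical Society, Series B*, 84(5).

Hu, J. (Polynomial) MLE error in dTBM and TBM. Research note.

Hu, J. and Wang, M. (2023). Multiway spherical clustering via degree-corrected tensor block models. *IEEE Transactions on Information Theory*, 69(6).

Löffler, M., Zhang, A. Y., and Zhou, H. H. (2021). Optimality of spectral clustering in the Gaussian mixture model. *The Annals of Statistics*, 49(5).

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *The Annals of Statistics*, 50(4).

Ota, H. (2026). Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206.

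Qing, H. (2026). Individual-heterogeneous sub-Gaussian mixture models. arXiv:2604.05337.

Wang, M. and Zeng, Y. (2019). Multiway clustering via tensor block models. In *Advances in Neural Information Processing Systems*.

Zhou, Z. (2026). Rate-optimal spectral likelihood-ratio clustering in stochastic block models. arXiv:2610.40531.

Zhou, Z. and Li, P. (2019). Non-asymptotic Chernoff lower bound and its application to community detection in stochastic block model. arXiv:1812.11269.
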